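\documentclass[12pt]{article}
\usepackage{amssymb,amsmath}
\usepackage[T1]{fontenc}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}[section]
\newtheorem{ex}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Sp}{\mathcal{S}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\br}[1]{\langle #1\rangle}
\newcommand{\pf}[1]{\medskip\noindent{\bf Proof of #1}\quad}
\newcommand{\qed}{\quad$\square$\medskip}

\title{Optimal portmanteau tests for VAR models with arbitrary time-varying variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\em Abstract:} We study tests of the order of a stable Vector AutoRegressive (VAR) model whose error variance follows an unknown path. The path belongs to a given class, which may be any set of matrix sequences with eigenvalues bounded away from zero and infinity. No smoothness or stationarity is assumed. For Gaussian errors we determine the largest local power that a test can guarantee on vanishing neighbourhoods of the class. It is given by the smallest Fisher information of a mixture of paths. The bound is attained by tests that keep their asymptotic size outside the class, for general sign-symmetric errors. A single chi-square portmanteau statistic guarantees the corresponding noncentrality in all directions. We also characterize the classes on which adaptation is possible: the power of the infeasible Generalized Least Squares (GLS) test can be reached if and only if the path can be estimated consistently on average over time, at whatever rate. For instance $o(T)$ variance breaks among $T$ observations cost nothing, and this condition is necessary. An example shows that the optimal power can jump when the exponential growth rate of the class crosses a mutual information.

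\vspace*{.7cm}
\noindent{\em Keywords:} VAR model; Unconditional heteroscedasticity; Portmanteau tests; Power envelope; Adaptive tests; Incidental parameters.

\section{Introduction}

Causality tests, impulse responses and forecasts computed from a VAR model take the lag length as given, and portmanteau tests (Chitturi (1974), Hosking (1980)) are the usual means of checking it. Their classical critical values presuppose a constant error variance, which many macroeconomic series do not have (Sensier and van Dijk (2004)). Patilea and Ra\"{\i}ssi (2011) corrected these tests for a variance of the form $\Sigma(t/T)$, with $\Sigma(\cdot)$ piecewise Lipschitz. They also showed that kernel smoothing yields Adaptive Least Squares (ALS) tests equivalent to their infeasible GLS versions. Their power comparisons concern the white noise hypothesis. They note that in several dimensions the ALS test need not beat the tests based on Ordinary Least Squares (OLS), so the question of the best test remains open.

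The equivalence of ALS and GLS goes back to Carroll (1982) and Robinson (1987) for regressions and to Xu and Phillips (2008) for autoregressions. It has been extended to VAR estimation (Patilea and Ra\"{\i}ssi (2012)), least absolute deviations (Zhu (2019)), fractional models (Cavaliere, Nielsen and Taylor (2022)) and cointegration (Boswijk and Zu (2022)). These time series results give sufficient conditions, under which the variance is a regular function of rescaled time. In a related testing problem Shi and Shah (2026) allow general learned weights, under conditions that make their estimation error negligible. When the variances cannot be recovered they are incidental parameters. The efficiency theory for such parameters (Bickel and Klaassen (1986), Pfanzagl (1993), Strasser (1996)) takes as its benchmark a model where they are iid, and so makes no use of their order in time.

This paper asks how much power is lost by not knowing the variance path, given an arbitrary description of the possible paths, and when the loss is zero. To our knowledge neither question has been answered for general classes of paths. We consider the $d$-dimensional model
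\begin{equation}\label{VAR}
X_t=A_1X_{t-1}+\dots+A_mX_{t-m}+u_t,\qquad t=1,\dots,T,
\end{equation}
with $X_t=0$ for $t\le0$, and for fixed $0\le p<m$ the hypothesis that the order $p$ is adequate,
\[
\mathcal{H}_0:\ A_{p+1}=\dots=A_m=0 .
\]

We proceed in three steps. First we build a test with $\chi^2_{d^2(m-p)}$ critical values from any bounded weights computed from the outer products of the residuals. The weights may be inconsistent and discontinuous in the data, and the sample is not split. The device is to add artificial Gaussian noise to the residuals. Second, and this is the main result (Theorem \ref{main}), we find the exact maximin local power over any class of paths and attain it with a test of this type. Third, we give a necessary and sufficient condition for reaching the GLS power (Theorem \ref{adapt}).

Several ideas are borrowed. The use of weights that are even functions of symmetric errors goes back to Kakwani (1967), and the pooling of moment conditions under heteroscedasticity to Cragg (1983). Added noise is used by Vincent (2011) to estimate a score and by Tian and Taylor (2018) for selective inference. The least favourable information argument is that of Huber (1964). It controls only expectations, which is not enough for an arbitrary class, and two further arguments are needed. One is a form of the overlap concentration studied in Bayesian inference (see Barbier (2021)), obtained here without perturbing the model. The other is in the spirit of the blowing-up lemma of Ahlswede, G\'acs and K\"orner (1976) and of Borell (1982). The necessity part of Theorem \ref{adapt} has a precedent for iid data in Klaassen (1987), who showed that asymptotically linear estimation requires an estimable influence function.

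Section \ref{S2} sets out the framework. Section \ref{S3} gives the limit law of the weighted residual covariances, and Section \ref{S4} the resulting tests. The optimal power is derived in Section \ref{S5} and adaptation is characterized in Section \ref{S6}. Section \ref{S7} contains two examples and Section \ref{S8} concludes. The proofs are in the appendix.

\section{Framework and parameters estimation}\label{S2}

We write $\Rightarrow$ for convergence in law, $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm. An \emph{array} is a sequence $x=(x_t)_{t\le T}$ of vectors or matrices. Arrays are multiplied and inverted term by term, and $\|x\|_q=(T^{-1}\sum_t|x_t|^q)^{1/q}$. A random array is \emph{sign-symmetric} if its law is unchanged when any one term $x_t$ is replaced by $-x_t$.

Let $n=d^2m$ and $k=d^2(m-p)$. The parameter $\theta=\mbox{vec}(A_1,\dots,A_m)$ belongs to the open set $\Theta\subset\mathbb{R}^n$ on which $\det(I_d-\sum_iA_iz^i)\ne0$ for $|z|\le1$. Vectors and matrices of order $n$ are split into blocks of sizes $d^2p$ and $k$, indexed by 1 and 2. The null set is $\Theta_0=\{\theta\in\Theta:\theta_2=0\}$. For a positive definite $J$ put $J^*=J_{22}-J_{21}J_{11}^{-1}J_{12}$, so that
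\begin{equation}\label{schur}
b'J^*b=\min\{h'Jh:\ h_2=b\}.
\end{equation}
If $p=0$ the first block is empty and $J^*=J$.

With $\tilde X_{t-1}=(X_{t-1}',\dots,X_{t-m}')'$ and $R_t=\tilde X_{t-1}'\otimes I_d$, the model reads $X_t=R_t\theta+u_t$. For arrays $a,\tilde a$ of $d$-vectors and $W$ of $d\times d$ matrices define
\[
\Delta(a)=\frac1{\sqrt T}\sum_{t=1}^TR_t'a_t,\quad
\br{a,\tilde a}=\frac1T\sum_{t=1}^TR_t'a_t\tilde a_t'R_t,\quad
\Lambda(W)=\frac1T\sum_{t=1}^TR_t'W_tR_t ,
\]
and write $\br{a}=\br{a,a}$ and $\Lambda=\Lambda(I_d)$. Thus $\Delta(a)$ collects the covariances between $a_t$ and the first $m$ lags of the series, as in the Lagrange multiplier form of the residual autocorrelation test (Godfrey (1978)).

The size of our tests is studied under the following condition.

\medskip
\textbf{Assumption A1:} (i) The array $u=(u_t)_{t\le T}$, whose law may depend on $T$, is sign-symmetric. (ii) For a constant $C_0$ and all $t\le T$, $E|u_t|^8\le C_0$ and $E(u_tu_t'\mid u_1,\dots,u_{t-1})\ge C_0^{-1}I_d$.
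\medskip

Part (i) holds for $u_t=H_t\epsilon_t$ with independent symmetric $\epsilon_t$, when $H_t$ is deterministic, or exogenous, or a function of the past outer products $u_lu_l'$. We call \emph{local} a sequence of models, indexed by $T$, in which \textbf{A1} holds with a fixed $C_0$, $\theta$ stays in a compact subset of $\Theta$, and $b=\sqrt T\theta_2$ is bounded.

Optimality is studied in the Gaussian model, where GLS is maximum likelihood. Fix $\kappa>1$ and let $\Sp_\kappa$ be the set of symmetric $d\times d$ matrices with eigenvalues in $[1/\kappa,\kappa]$. For a \emph{path} $\Sigma=(\Sigma_t)_{t\le T}\in\Sp_{2\kappa}^T$, let $P_{\theta,\Sigma}$ be the law of (\ref{VAR}) when the $u_t$ are independent $\mathcal N(0,\Sigma_t)$. A \emph{class} is any sequence $\V=(\V_T)$ of nonempty sets $\V_T\subset\Sp_\kappa^T$.

Let $\hat\theta$ be the OLS estimator of the VAR($p$) model, completed by $\hat\theta_2=0$, and let $\hat u_t=X_t-R_t\hat\theta$. Then $\hat h=\sqrt T(\hat\theta-\theta)$ satisfies
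\begin{equation}\label{ols}
\hat h_1=\Lambda_{11}^{-1}\{\Delta(u)_1+\Lambda_{12}b\},\qquad \hat h_2=-b,\qquad \hat u_t=u_t-R_t\hat h/\sqrt T .
\end{equation}
A statistic is set to zero when a matrix to be inverted is singular.

\section{Asymptotic behavior of the weighted residual covariances}\label{S3}

A \emph{rule} is a measurable map $w$ from arrays of $d$-vectors to arrays of $d\times d$ matrices such that $w(x)$ is unchanged when any $x_t$ is replaced by $-x_t$. Every estimator of $(\Sigma_t^{-1})$ computed from $x_1x_1',\dots,x_Tx_T'$ is a rule. For a general rule, the effect of estimating $\theta$ cannot be removed by a Taylor expansion, and there is no derivative to estimate. Artificial noise solves both problems.

Fix $\eta>0$ and rules $w^1,\dots,w^N$, with $w^1\equiv I_d$. A rule may appear several times in the list. Draw arrays $\zeta,\zeta^1,\dots,\zeta^N$ of $\mathcal N(0,I_d)$ vectors and a vector $\omega\sim\mathcal N(0,I_{nN})$, all independent of each other and of the data. Put
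\[
\hat v=\hat u+\eta\zeta,\qquad \hat a^i=w^i(\hat v+\eta\zeta^i)\,\hat v ,
\]
and, stacking blocks over $i,l\le N$,
\begin{equation}\label{gamma}
\hat\gamma=\big(\Delta(\hat a^i)\big)_i+\eta\omega,\qquad
\hat\Gamma=\big(\br{\hat a^i,\hat a^l}\big)_{i,l}+\eta^2I_{nN},\qquad
\hat D=\big(\br{\hat a^i,\zeta/\eta}\big)_i .
\end{equation}
The $nN\times n$ matrix $\hat D$ plays the part of a Jacobian, and $\omega$ only serves to make $\hat\Gamma$ invertible. We denote by $v,a^i,\gamma,\Gamma,D$ the same quantities with $u$ in place of $\hat u$.

\begin{prop}\label{lin}
Let $\eta$ and $N$ be fixed, and let the entries of the rules be bounded uniformly in $T$. In a local sequence of models, every subsequence has a further one along which $(\Gamma,D)\Rightarrow(\Gamma_\infty,D_\infty)$ and
\[
(\hat\gamma+\hat D\hat h,\ \hat\Gamma,\ \hat D)\Rightarrow(\Gamma_\infty^{1/2}Z,\ \Gamma_\infty,\ D_\infty).
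\]
Here $Z$ is standard normal and independent of $(\Gamma_\infty,D_\infty)$, and $D_\infty$ has rank $n$ almost surely.
\end{prop}

The limiting matrices may be random. We do not assert that $\hat\gamma+\hat D\hat h-\gamma$ tends to zero. The usual linearization is obtained in law only, and this suffices for testing.

\section{Portmanteau tests with chi-square critical values}\label{S4}

Define
\[
\hat J=\hat D'\hat\Gamma^{-1}\hat D,\qquad \hat b=(\hat J^{-1}\hat D'\hat\Gamma^{-1}\hat\gamma)_2 .
\]
The portmanteau statistic and its one-sided version in a direction $c\in\mathbb R^k\setminus\{0\}$ are
\[
Q=\hat b'\hat J^*\hat b,\qquad Z_c=\frac{c'\hat J^*\hat b}{(c'\hat J^*c)^{1/2}} .
\]
Fix $\alpha\in(0,1)$. Let $z_\alpha$ and $q_\alpha$ be the upper $\alpha$-quantiles of $\mathcal N(0,1)$ and $\chi^2_k$, and let $\Phi$ be the standard normal distribution function. The power functions associated with a noncentrality $\lambda$ are
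\[
\beta_1(\lambda)=\Phi(\sqrt\lambda-z_\alpha),\qquad \beta_\chi(\lambda)=P\{\chi^2_k(\lambda)>q_\alpha\}.
\]

\begin{thm}\label{size}
Under the assumptions of Proposition \ref{lin}, in every local sequence of models and uniformly in $c$,
\begin{equation}\label{power}
\begin{aligned}
P(Q>q_\alpha)&=E\,\beta_\chi(b'\hat J^*b)+o(1),\\
P(Z_c>z_\alpha)&=E\,\Phi\big\{c'\hat J^*b/(c'\hat J^*c)^{1/2}-z_\alpha\big\}+o(1).
\end{aligned}
\end{equation}
In particular both rejection probabilities tend to $\alpha$ under $\mathcal H_0$.
\end{thm}

The choice of the rules therefore affects only the power, through $\hat J$.

\section{The optimal power over a class of variance paths}\label{S5}

For a prior $\mu$ on $\Sp_{2\kappa}^T$ let $P_{\theta,\mu}=\int P_{\theta,\Sigma}\,\mu(d\Sigma)$. With $\Sigma$ drawn from $\mu$, put
\[
s=\Sigma^{-1}u,\qquad w^\mu(u)=E(\Sigma^{-1}\mid u),\qquad \psi=E(s\mid u)=w^\mu(u)u .
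\]
The posterior depends only on the products $u_tu_t'$, so $w^\mu$ is a rule. The Fisher information per observation for $\theta$ in the mixture is
\begin{equation}\label{info}
\I_T(\theta,\mu)=E\br{\psi}=E\br{s}-E\br{s-\psi}.
\end{equation}
For a point mass it is the GLS information $\I_T(\theta,\Sigma)=E\Lambda(\Sigma^{-1})$. In general it is the mean GLS information minus a weighted error of estimation of the path. The mixture turns out to be locally asymptotically mixed normal without any condition on the dependence in the prior.

\begin{prop}\label{lamn}
For $\theta\in\Theta$, $h\in\mathbb R^n$ and any priors $\mu=\mu_T$ on $\Sp_{2\kappa}^T$, we have under $P_{\theta,\mu}$
\[
\log\frac{dP_{\theta+h/\sqrt T,\mu}}{dP_{\theta,\mu}}=h'\Delta(\psi)-\tfrac12h'\br{\psi}h+o_p(1).
\]
Every subsequence has a further one along which $(\Delta(\psi),\br\psi)\Rightarrow(V^{1/2}Z,V)$, with $Z$ standard normal and independent of $V$.
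\end{prop}

Now let $\V$ be a class. For $0<\eps\le1/(2\kappa)$ let $\V_T^\eps$ be the set of paths at distance at most $\eps$ from $\V_T$, for the distance $\max_t\|\Sigma_t-\tilde\Sigma_t\|$. It is a compact subset of $\Sp_{2\kappa}^T$. Define
\begin{gather*}
j_T^\eps(\theta,h)=\min\{h'\I_T(\theta,\mu)h:\ \mu\mbox{ a prior on }\V_T^\eps\},\\
j(\theta,h)=\lim_{\eps\downarrow0}\liminf_{T\to\infty}j_T^\eps(\theta,h),\qquad
j^*(\theta,b)=\min\{j(\theta,h):\ h_2=b\}.
\end{gather*}
The limit in $\eps$ is monotone. We show in the appendix that both minima are attained.

We require a guarantee on power to survive vanishing perturbations of the path. A sequence of paths $\Sigma^{(T)}$ \emph{approaches} $\V$ if $\Sigma^{(T)}\in\V_T^{\eps_T}$ for some $\eps_T\to0$. A test $\varphi=(\varphi_T)$, possibly randomized, is identified with its rejection probability given the data. Its \emph{guaranteed power} at $\theta\in\Theta_0$ against $b\ne0$ is
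\[
\Pi(\varphi;\theta,b)=\inf\ \liminf_{T\to\infty}E_{\theta+h/\sqrt T,\Sigma^{(T)}}\,\varphi_T ,
\]
where the infimum is over all $h$ with $h_2=b$ and all sequences approaching $\V$.

\begin{thm}\label{main}
Let $\V$ be any class.

(i) Let $\theta\in\Theta_0$. If $\limsup_TE_{\theta,\Sigma^{(T)}}\varphi_T\le\alpha$ for every sequence approaching $\V$, then
\[
\Pi(\varphi;\theta,b)\le\beta_1(j^*(\theta,b))\qquad\mbox{for all }b\ne0 .
\]

(ii) There are $\eta_T$, $N_T$ and rules $w^1,\dots,w^{N_T}$, not depending on $\theta$ or $b$, such that (\ref{power}) holds in every local sequence of models and, for all $\theta\in\Theta_0$ and $b\ne0$,
\[
\Pi(\mathbf 1\{Z_b>z_\alpha\};\theta,b)=\beta_1(j^*(\theta,b)),\qquad
\Pi(\mathbf 1\{Q>q_\alpha\};\theta,b)=\beta_\chi(j^*(\theta,b)).
\]
Given countably many classes, a single choice has this property for all of them.
\end{thm}

Thus $\beta_1(j^*)$ is the exact maximin power envelope. As usual the envelope is attained by one-sided tests, and the portmanteau test has the same noncentrality in all directions at once. The competitors in (i) need only be valid for Gaussian errors with a path close to $\V$, while the tests in (ii) are valid under \textbf{A1}. Protecting the size against a wrong class, conditional heteroscedasticity or symmetric non-normal errors therefore costs no guaranteed power.

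The rules in (ii) are posterior means under least favourable priors. Each is applied to many independently perturbed copies of the residuals, which is the reason for the arrays $\zeta^i$ in Section \ref{S3}.

\section{Adaptive portmanteau tests: a necessary and sufficient condition}\label{S6}

We now compare feasible tests with GLS path by path, on the class itself. For an array of weights $W$ let
\[
\hat\theta(W)=\Lambda(W)^{-1}T^{-1}\sum_{t=1}^TR_t'W_tX_t,\qquad
Q(W)=T\,\hat\theta(W)_2'\,\Lambda(W)^*\,\hat\theta(W)_2 .
\]
Then $Q^{GLS}=Q(\Sigma^{-1})$ is the likelihood ratio statistic for a known path. Given a rule $w$, put $Q^{ALS}=Q(w(\bar u))$, where $\bar u_t=X_t-R_t\bar\theta$ and $\bar\theta$ is $\hat\theta$ rounded to the lattice $T^{-1/2}\mathbb Z^n$. The rounding is Le Cam's discretization device (van der Vaart (1998), Section 5.7).

We call $\V$ \emph{estimable} if there are estimators $\hat\Sigma=\hat\Sigma(u)$ such that
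\[
\sup_{\Sigma\in\V_T}E_\Sigma\,\frac1T\sum_{t=1}^T|\hat\Sigma_t-\Sigma_t|^2\to0 .
\]
This property does not involve the autoregression.

\begin{thm}\label{adapt}
For any class $\V$ the following statements are equivalent.

(a) $\V$ is estimable.

(b) There are rules $w$ such that $Q^{ALS}-Q^{GLS}=o_p(1)$ under $P_{\theta+h/\sqrt T,\Sigma}$, uniformly in $\Sigma\in\V_T$, for every $\theta\in\Theta_0$ and $h\in\mathbb R^n$.

(c) For some $\theta\in\Theta_0$ there is a test $\varphi$ with $\limsup_T\sup_{\Sigma\in\V_T}E_{\theta,\Sigma}\varphi_T\le\alpha$ that has the local power of the GLS test, in the sense that for every $h$
\[
\liminf_{T\to\infty}\inf_{\Sigma\in\V_T}\Big\{E_{\theta+h/\sqrt T,\Sigma}\,\varphi_T-\beta_\chi\big(h_2'\I_T(\theta,\Sigma)^*h_2\big)\Big\}\ge0 .
\]
\end{thm}

Hence, if any test matches GLS at a single null parameter, then an ALS test matches it at all of them. No rate of convergence is required of the variance estimator. The next result makes the condition explicit for some natural classes.

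\begin{prop}\label{entropy}
(i) If for every $\eps>0$ the set $\V_T$ can be covered by $e^{o(T)}$ balls of radius $\eps$ for $\|\cdot\|_2$, then $\V$ is estimable.

(ii) Let $\nu_T$ be positive integers. Consider the paths in $\Sp_\kappa^T$ with at most $\nu_T$ breaks, those with $\sum_t|\Sigma_t-\Sigma_{t-1}|\le\nu_T$, and those that are periodic with period at most $\nu_T$. Each of these three classes is estimable if and only if $\nu_T=o(T)$.
\end{prop}

By comparison, a piecewise Lipschitz function of $t/T$ has a total variation of order one.

\section{Illustrative examples}\label{S7}

Take $d=m=1$ and $p=0$. Under the null $R_t=u_{t-1}$, and $j^*(0,b)=jb^2$ with $j=j(0,1)$. The GLS information is $T^{-1}\sum_{t\ge2}\Sigma_{t-1}/\Sigma_t$. By the inequality of arithmetic and geometric means it is at least $1-o(1)$ on every path.

\begin{ex}\label{ex1}{\em
Let $\V_T=[1/\kappa,\kappa]^T$, so that only the bounds are known. Then for every $\kappa>1$
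\[
4/\pi^2\le j<1 .
\]
For the lower bound, $B=T^{-1/2}\sum_{t\ge2}\mbox{sign}(u_{t-1}u_t)$ satisfies $EB^2\le1$ and, under any prior,
\[
E\{B\Delta(\psi)\}=E\{B\Delta(s)\}=\frac2{\pi T}\sum_{t\ge2}E(\Sigma_{t-1}/\Sigma_t)^{1/2}\ge\frac2\pi-o(1).
\]
The Cauchy--Schwarz inequality gives $\I_T(0,\mu)\ge4/\pi^2-o(1)$. For the upper bound, let the path be constant on the pairs $\{2i-1,2i\}$, with independent equiprobable values $1\pm\tau$. Letting $T\to\infty$ and then $\tau\to0$, the two terms on the right of (\ref{info}) are $1+\tau^2/2+o(\tau^2)$ and, by dominated convergence, $\tau^2+o(\tau^2)$.

So no test guarantees the power available under constant variance, but the loss stays bounded as $\kappa$ grows. In contrast, the corrected OLS test has noncentrality $b^2(\int\Sigma)^2/\int\Sigma^2$ on a path $\Sigma(t/T)$, and a single break can reduce this to $4b^2/(\kappa+\kappa^{-1})^2$.}
\end{ex}

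\begin{ex}\label{ex2}{\em
Let $S$ be uniform on $\{1,\kappa\}$ and, given $S$, let $U\sim\mathcal N(0,S)$. Denote by $f$ the density of $U$ and by $r_0>0$ the mutual information between $S$ and $U$. For $r>0$ draw $\lceil e^{rT}\rceil$ independent paths, each made of iid copies of $S$. We prove in the appendix that, for draws in a set of probability tending to one and after discarding a vanishing fraction of the paths, the resulting class has
\[
j=E(S)\,E(S^{-1})\quad\mbox{if }r<r_0,\qquad\qquad j=E(S)\int\frac{f'^2}{f}\quad\mbox{if }r>r_0 .
\]
The first value is the GLS information, and the second is strictly smaller by (\ref{info}). In both cases every finite pattern occurs in every path with its coin-tossing frequency, asymptotically. The optimal power is therefore not determined by the local behavior of the paths. For $r<r_0$ the class is estimable although the condition of Proposition \ref{entropy}(i) fails.}
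\end{ex}

\section{Conclusion}\label{S8}

For testing the order of a Gaussian VAR, the cost of an unknown variance path is measured by the least favourable Fisher information over the class of possible paths. The GLS power is available exactly when the path is estimable, and smoothness is only one way of ensuring this.

The results have three limits. The variances are bounded above and below. The size results require sign symmetry, so they do not contain those of Patilea and Ra\"{\i}ssi (2011), who allow asymmetric martingale differences when the variance is smooth. Finally, while Theorem \ref{size} can be applied directly with any given rules, Theorem \ref{main}(ii) is an existence result: the test is randomized, it uses least favourable priors, and we give no explicit rates for $\eta_T$ and $N_T$. Its finite sample behavior is not studied here.

\section{Appendix A: Proofs}

The positive constants $c,C$ may depend on $d$, $m$, $\kappa$, moment bounds, and compact sets containing $\theta$ and $h$. They do not depend on $T$, the path or the prior. We have $\tilde X_{t-1}=\sum_{l<t}\Psi_{t-l}u_l$, where $\Psi_i=\mathbf A^{i-1}(I_d,0,\dots,0)'$ and $\mathbf A$ is the companion matrix. On a compact subset of $\Theta$, for some $\rho<1$,
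\[
|\Psi_i|\le C\rho^i,\qquad \sum_i|\Psi_i(\theta)-\Psi_i(\tilde\theta)|\le C|\theta-\tilde\theta| .
\]
Write $R(\theta,x)$ for the regressors generated by $\theta$ and an error array $x$. They are linear in $x$, and Young's inequality gives
\begin{equation}\label{young}
\|R(\theta,x)\|_4\le C\|x\|_4,\qquad \|R(\theta,x)-R(\tilde\theta,x)\|_4\le C|\theta-\tilde\theta|\,\|x\|_4 .
\end{equation}
The matrix $(\Psi_1,\dots,\Psi_m)$ is triangular with unit diagonal, so
\begin{equation}\label{control}
\sum_{i=1}^m\Psi_i\Psi_i'\ge cI_{dm}.
\end{equation}

\begin{lem}\label{clt}
Let $\theta$ stay in a compact subset of $\Theta$, and let $(u_t,a_t^1,\dots,a^N_t)_{t\le T}$ be any sign-symmetric array with bounded eighth moments, $N$ being fixed. Put $S=(\Delta(a^i))_i$ and $V=(\br{a^i,a^l})_{i,l}$. Every subsequence has a further one along which $(S,V)\Rightarrow(V_\infty^{1/2}Z,V_\infty)$, with $Z$ standard normal and independent of $V_\infty$. Under {\bf A1}, moreover, $P(\Lambda\ge cI_n)\to1$.
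\end{lem}

\pf{Lemma \ref{clt}}
Without changing its law, multiply the $t$th term of the array by $\xi_t$, where the $\xi_t$ are iid uniform signs independent of the $\sigma$-field $\mathcal M$ generated by the original array. Then $S=\sum_t\xi_tc_t$ and $V=\sum_tc_tc_t'$, where $c_t$ is measurable with respect to $\mathcal G_{t-1}=\mathcal M\vee\sigma(\xi_1,\dots,\xi_{t-1})$ and $E|c_t|^4\le CT^{-2}$. In particular $(S,V)$ is tight.

Let $\bar V=E(V\mid\mathcal M)$. Each entry of $V-\bar V$ has the form
\[
T^{-1}\sum_{t_1<t_2}\xi_{t_1}\xi_{t_2}\sum_{t>t_2}B_{t_1t_2t},
\]
with $B_{t_1t_2t}$ measurable for $\mathcal M$ and of $L^2$ norm at most $C\rho^{2t-t_1-t_2}$. The products $\xi_{t_1}\xi_{t_2}$ are orthonormal, so $E|V-\bar V|^2\le C/T$.

Fix a vector $\lambda$ and a continuous function $g$ with compact support, on which $\lambda'V\lambda\le K$, say. Put
\[
y_t=\lambda'c_t\,\mathbf 1\Big\{\sum_{l\le t}(\lambda'c_l)^2\le K\Big\},\qquad M_t=\exp\sum_{l\le t}(\mathrm i\xi_ly_l+y_l^2/2).
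\]
Then $|M_t|\le e^{K/2}$ and $E(M_t\mid\mathcal G_{t-1})=M_{t-1}e^{y_t^2/2}\cos y_t=M_{t-1}\{1+O(y_t^4)\}$. Hence $E(M_T\mid\mathcal M)\to1$ in $L^1$, and
\begin{align*}
E\{e^{\mathrm i\lambda'S}g(V)\}&=E\{M_Te^{-\lambda'V\lambda/2}g(V)\}
=E\{M_Te^{-\lambda'\bar V\lambda/2}g(\bar V)\}+o(1)\\
&=E\{e^{-\lambda'V\lambda/2}g(V)\}+o(1).
\end{align*}
This identifies the limit laws.

The same orthogonality shows that $T^{-1}\sum_t\tilde X_{t-1}\tilde X_{t-1}'$ equals, up to $o_p(1)$,
\[
T^{-1}\sum_{l<t\le T}\Psi_{t-l}u_lu_l'\Psi_{t-l}'\ \ge\ \sum_{i=1}^m\Psi_i\Big(T^{-1}\sum_{l\le T-m}u_lu_l'\Big)\Psi_i' .
\]
By \textbf{A1}(ii) and the martingale law of large numbers, the inner average is at least $C_0^{-1}I_d+o_p(1)$. Conclude with (\ref{control}).\qed

\pf{Proposition \ref{lin}}
By (\ref{ols}) and Lemma \ref{clt}, $\hat h=O_p(1)$. We have $\hat v=u+\eta\zeta^\circ$ with $\zeta^\circ_t=\zeta_t-R_t\hat h/(\eta\sqrt T)$. Let $D^\circ$ be $\hat D$ with $\zeta^\circ/\eta$ in place of $\zeta/\eta$, so that $\hat D-D^\circ=O_p(T^{-1/2})$.

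Both $R$ and $\hat h$ are functions of $u$. Given $u$, the array $\zeta^\circ$ is thus a shifted standard Gaussian array. It follows that the law of $(\hat\gamma,\hat\Gamma,D^\circ,\hat h)$ under $P$ is exactly the law of $(\gamma,\Gamma,D,\hat h)$ under the probability $L\,dP$, where
\[
L=\exp\Big(-\hat h'Y-\frac{\hat h'\Lambda\hat h}{2\eta^2}\Big),\qquad Y=\Delta(\zeta/\eta).
\]

Changing the signs of $u_t,\zeta_t,\zeta_t^1,\dots,\zeta_t^N$ at one date preserves the joint law and all the weights. So Lemma \ref{clt} applies under $P$ to $(u,\zeta/\eta,a^1,\dots,a^N)$. Conditioning on $u$ gives $\br{u,\zeta}=o_p(1)$ and $\br\zeta=\Lambda+o_p(1)$. Pass to a subsequence along which $b$ converges, and along which $\Delta(u)$, $Y$, $\gamma$ and all the brackets converge jointly in law. Denote the limits of the three vectors by $U_\infty,Y_\infty,\gamma_\infty$, and let $\mathcal B$ be generated by the limits of the brackets. Given $\mathcal B$ the three vectors are jointly centered normal, with
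\begin{gather*}
\mbox{Cov}(U_\infty,Y_\infty)=0,\qquad \mbox{Var}(Y_\infty)=\Lambda_\infty/\eta^2,\\
\mbox{Cov}(\gamma_\infty,Y_\infty)=D_\infty,\qquad \mbox{Var}(\gamma_\infty)=\Gamma_\infty .
\end{gather*}
By (\ref{ols}), the limit $H$ of $\hat h$ is a function of $(\Lambda_\infty,U_\infty)$. The limit of $L$ is $L_\infty=\exp\{-H'Y_\infty-H'\Lambda_\infty H/(2\eta^2)\}$.

Since $U_\infty$ and $Y_\infty$ are uncorrelated given $\mathcal B$, conditioning further on $U_\infty$ changes neither the law of $Y_\infty$ nor its covariance with $\gamma_\infty$. Hence $E(L_\infty\mid\mathcal B,U_\infty)=1$, and weighting by $L_\infty$ translates the conditional law of $\gamma_\infty$ by $-D_\infty H$. Under the weighted law, $(\gamma_\infty+D_\infty H,\Gamma_\infty,D_\infty)$ is therefore distributed as $(\gamma_\infty,\Gamma_\infty,D_\infty)$ under the original one. Since $EL_\infty=1$, the limit law under $L\,dP$ is the limit law under $P$ weighted by $L_\infty$ (Le Cam's third lemma, van der Vaart (1998), Lemma 6.4 and Theorem 6.6). This gives the stated convergence.

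Finally $w^1\equiv I_d$, so the first block of $D$ is $\br{u,\zeta}/\eta+\br\zeta$. Its limit is $\Lambda_\infty\ge cI_n$.\qed

\pf{Theorem \ref{size}}
Since $\hat h_2=-b$, we have $\hat b-b=\{\hat J^{-1}\hat D'\hat\Gamma^{-1}(\hat\gamma+\hat D\hat h)\}_2$. Along the subsequences of Proposition \ref{lin}, $\hat J\Rightarrow J_\infty>0$ and, given $J_\infty$, the limit of $\hat b-b$ is centered normal with variance $(J_\infty^{-1})_{22}=(J_\infty^*)^{-1}$. Taking further subsequences along which $b$ and $c/|c|$ converge gives (\ref{power}).\qed

From now on the errors are Gaussian unless stated otherwise. The following facts hold uniformly in $\Sigma\in\Sp_{2\kappa}^T$, and hence under any priors:
\begin{equation}\label{facts}
\br s=\Lambda(\Sigma^{-1})+o_p(1)=\I_T(\theta,\Sigma)+o_p(1),\qquad \br{s,u}=\Lambda+o_p(1),
\end{equation}
and $P(\|u\|_4\le C)\to1$. Indeed $\br s-\Lambda(\Sigma^{-1})$ and $\br{s,u}-\Lambda$ are averages of martingale differences with bounded variances. The entries of $\Lambda(\Sigma^{-1})$ have variance $O(1/T)$, because $(\tilde X_t)$ is Gaussian with geometrically decaying covariances. By (\ref{control}), $\mbox{Var}(\tilde X_{t-1})\ge cI_{dm}$ for $t>m$, so $cI_n\le\I_T(\theta,\Sigma)\le CI_n$ for $T\ge2m$.

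The likelihood ratio for a known path is
\begin{equation}\label{LR}
L_\Sigma(h)=\frac{dP_{\theta+h/\sqrt T,\Sigma}}{dP_{\theta,\Sigma}}=\exp\{h'\Delta(s)-\tfrac12h'\Lambda(\Sigma^{-1})h\}.
\end{equation}
The mean of $|\log L_\Sigma|$ is bounded under $P_{\theta+h/\sqrt T,\Sigma}$, so for $K>1$
\begin{equation}\label{UI}
E_{\theta,\Sigma}\big(L_\Sigma\mathbf 1\{L_\Sigma>K\}\big)=P_{\theta+h/\sqrt T,\Sigma}(L_\Sigma>K)\le C/\log K .
\end{equation}
The likelihood ratios are thus uniformly integrable, and the two laws are contiguous.

\begin{lem}\label{overlap}
Regard $s$ as a vector of $\mathbb R^{dT}$ and let $\Omega=\mbox{\em Var}(s\mid u)$. For every prior on $\Sp_{2\kappa}^T$,
\[
E|\Omega|^2\le CT^{3/2}.
\]
Consequently $\br{a,s-\psi}=o_p(1)$ for every array $a$ that has bounded fourth moments and is independent of $\Sigma$ given $u$.
\end{lem}

\pf{Lemma \ref{overlap}}
Let $\mathbf P=\mbox{diag}(\Sigma_1^{-1},\dots,\Sigma_T^{-1})$, $\bar{\mathbf P}=E(\mathbf P\mid u)$ and $e=s-\psi=(\mathbf P-\bar{\mathbf P})u$. The gradient of the log density of $u$ given $\Sigma$ is $-s$. Differentiating Bayes' formula in $u$ gives $\nabla\psi=\bar{\mathbf P}-\Omega$. For fixed $\Sigma$, therefore,
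\[
\nabla|e|^2=2(\mathbf P-\bar{\mathbf P}+\Omega)e .
\]
All these functions have polynomial growth in $u$, and Gaussian integration by parts given $\Sigma$ yields
\[
E\{s'\nabla|e|^2\}=E\{|e|^2(|s|^2-\mbox{tr}\,\mathbf P)\}.
\]
Since $E(es'\mid u)=\Omega$, we have $E(s'\Omega e)=E|\Omega|^2$. Hence
\[
2E|\Omega|^2=E\{|e|^2(|s|^2-\mbox{tr}\,\mathbf P)\}-2E\{s'(\mathbf P-\bar{\mathbf P})e\}.
\]
Now $|e|+|s|\le C|u|$, $E|u|^4\le CT^2$ and $E(|s|^2-\mbox{tr}\,\mathbf P)^2=2E\,\mbox{tr}\,\mathbf P^2\le CT$. The first term is $O(T^{3/2})$ by the Cauchy--Schwarz inequality, and the second is $O(T)$.

An entry of $\br{a,e}$ has the form $x'e/T$, where $x$ is a function of $(u,a)$ with $|x_t|\le|R_t|^2|a_t|$. Thus $|x|^2=O_p(T)$ and
\[
E\{(x'e)^2\mid u,a\}=x'\Omega x\le|x|^2|\Omega|=O_p(T^{7/4}),
\]
which proves the second claim.\qed

\pf{Proposition \ref{lamn}}
The last claim follows from Lemma \ref{clt}. The likelihood ratio is $L_\mu=E(L_\Sigma\mid u)$. Given $u$, draw $\Sigma^1,\dots,\Sigma^N$ independently from the posterior. Each pair $(\Sigma^i,u)$ has the law of $(\Sigma,u)$. Let $\bar L=N^{-1}\sum_iL_{\Sigma^i}$. Truncating at $K$ and using (\ref{UI}),
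\begin{equation}\label{MC}
E|L_\mu-\bar L|\le KN^{-1/2}+2C/\log K .
\end{equation}

Put $e^i=(\Sigma^i)^{-1}u-\psi$. By Lemma \ref{overlap}, $\br{\psi,e^i}=o_p(1)$ and $\br{e^l,e^i}=o_p(1)$ for $l\ne i$. Let $\ell=h'\Delta(\psi)-h'\br\psi h/2$, which is $O_p(1)$. From (\ref{facts}) and (\ref{LR}), for fixed $N$,
\[
e^{-\ell}\bar L=\frac1N\sum_{i=1}^N\exp\{h'\Delta(e^i)-\tfrac12h'\br{e^i}h\}+o_p(1).
\]
The posterior does not depend on the signs of the $u_t$, so $(u,e^1,\dots,e^N)$ is sign-symmetric. Also $h'\br{e^i}h\le C\|u\|_4^4$ by (\ref{young}), and this is bounded by a constant with probability tending to one. By Lemma \ref{clt}, in any limit law the $N$ terms are independent given the brackets, with mean one and variance at most $C$. Every limit law of $e^{-\ell}\bar L$ thus has mean one and variance at most $C/N$. Take $K=N^{1/4}$ in (\ref{MC}), and let $T\to\infty$ and then $N\to\infty$. We obtain $e^{-\ell}L_\mu\to1$ in probability.\qed

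Define the \emph{gain} of an array $a$ by
\[
G_h(a,s)=h'\{2\br{a,s}-\br a\}h=\frac1T\sum_{t=1}^T\big\{2(h'R_t'a_t)(h'R_t's_t)-(h'R_t'a_t)^2\big\}.
\]
For a bounded rule $w$ let $g(w,\mu)=E_{\theta,\mu}G_h(w(u)u,s)$. This is linear in $\mu$, and conditioning on $u$ gives
\begin{equation}\label{var}
g(w,\mu)=h'\I_T(\theta,\mu)h-E\,h'\br{w(u)u-\psi}h\ \le\ h'\I_T(\theta,\mu)h=g(w^\mu,\mu).
\end{equation}
Taking for $w$ a small multiple of the identity shows that $cI_n\le\I_T(\theta,\mu)\le CI_n$ for $T\ge2m$. The law of $(u,\psi)$ does not depend on $\theta$, so by (\ref{young}) the map $(\theta,h)\mapsto h'\I_T(\theta,\mu)h$ is Lipschitz on compact sets, uniformly in $T$ and $\mu$. Consequently
\begin{equation}\label{lip}
\begin{gathered}
\mbox{the functions $j_T^\eps$ and $j$ are uniformly Lipschitz on compact sets,}\\
\mbox{and}\quad c|h|^2\le j(\theta,h)\le C|h|^2 .
\end{gathered}
\end{equation}
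In particular the minimum defining $j^*$ is attained. The next lemma is the argument of Huber (1964).

\begin{lem}\label{saddle}
Fix $T,\theta,h$ and a compact set $\mathcal C\subset\Sp_{2\kappa}^T$. The minimum $\iota$ of $h'\I_T(\theta,\mu)h$ over the priors on $\mathcal C$ is attained. If $\mu$ attains it, then $g(w^\mu,\delta_\Sigma)\ge\iota$ for all $\Sigma\in\mathcal C$.
\end{lem}

\pf{Lemma \ref{saddle}}
At each $u$, the mixture density and $w^\mu(u)$ are weakly continuous in $\mu$. By dominated convergence so is $\I_T(\theta,\mu)$, and the set of priors is compact. Let $\mu$ be a minimizer and $\mu_\tau=(1-\tau)\mu+\tau\delta_\Sigma$. By (\ref{var}),
\[
\iota\le g(w^{\mu_\tau},\mu_\tau)\le(1-\tau)\iota+\tau g(w^{\mu_\tau},\delta_\Sigma).
\]
So $g(w^{\mu_\tau},\delta_\Sigma)\ge\iota$, and we let $\tau\downarrow0$.\qed

This bounds the mean of the gain, but the gain need not be close to its mean. Repeating the rule on perturbed data turns the bound into one that holds with high probability. Put $\eps_0=1/(4\kappa)$ and $J=D'\Gamma^{-1}D$.

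\begin{lem}\label{boost}
Let $\Theta'\subset\Theta$ be compact. There is a constant $C$, not depending on $\eta$ or $\V$, with the following property. For each $\eta\in(0,\eps_0]$ there are an integer $N$ and, for each $T$, rules $w^1\equiv I_d,w^2,\dots,w^N$ with values in $\Sp_{2\kappa}^T$, such that for $T$ large enough and all $\theta\in\Theta'$, $\eps\in[\eta,\eps_0]$ and $\Sigma\in\V_T^\eps$, the inequalities
\begin{align}
\max_{i\le N}G_h(a^i,s)&\ge j_T^{2\eps}(\theta,h)-C\eta,\label{b1}\\
h'Jh&\ge j_T^{2\eps}(\theta,h)-C\eta\label{b2}
\end{align}
hold for all unit vectors $h$ with $P_{\theta,\Sigma}$-probability at least $1-\eta$.
\end{lem}

\pf{Lemma \ref{boost}}
\emph{Step 1: the rules.} Consider the triples $(\theta^0,h^0,\varrho)$, where $(\theta^0,h^0)$ runs over a finite $\eta$-net of $\Theta'\times\{|h|=1\}$ and $\varrho\le2\eps_0$ is a positive multiple of $\eta^2$. Let $N_0$ be their number. To each triple attach the rule given by Lemma \ref{saddle} for $\mathcal C=\V_T^\varrho$, and list it $N_1$ times. Then $N=1+N_0N_1$, with $N_1$ chosen below.

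\emph{Step 2: one of the copies has a large gain.} Fix $\eps$ and $\Sigma\in\V_T^\eps$. Choose $\varrho\in[\eps+2\eta^2,\eps+3\eta^2]$. Then $\varrho\le2\eps$, and the path $\Sigma^+=\Sigma+2\eta^2I_d$ belongs to $\V_T^\varrho$. Fix a point $(\theta^0,h^0)$ of the net. Let $w$ be the corresponding rule and $\iota=j_T^\varrho(\theta^0,h^0)\ge j_T^{2\eps}(\theta^0,h^0)$. For an array $y$ let $\mathsf G(y)$ be the gain $G_{h^0}(w(y)y,(\Sigma^+)^{-1}y)$, computed with the regressors $R(\theta^0,y)$.

The array $y^i=v+\eta\zeta^i$ is Gaussian with variance path $\Sigma^+$. So $E\,\mathsf G(y^i)\ge\iota$ by Lemma \ref{saddle}, while $E\,\mathsf G(y^i)^2\le C$. The Cauchy--Schwarz inequality gives
\[
\eta\le E\{\mathsf G(y^i)-\iota+\eta\}\le C\,P\{\mathsf G(y^i)\ge\iota-\eta\}^{1/2}.
\]
Put $\mathsf p(x)=P\{\mathsf G(x+\eta\zeta^i)\ge\iota-\eta\}$. We have shown that $E\,\mathsf p(v)\ge2\delta$, with $\delta=c\eta^2$. Hence the set $B=\{x:\mathsf p(x)\ge\delta\}$ satisfies $P(v\in B)\ge\delta$.

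Let $\mathsf d$ be the Euclidean distance in $\mathbb R^{dT}$ from $v$ to $B$. By the Gaussian Poincar\'e inequality, the variance of a 1-Lipschitz function of $v$ is at most the largest eigenvalue of $\mbox{Var}(v)$. So $\mbox{Var}(\mathsf d)\le2\kappa$. As $P(\mathsf d=0)\ge\delta$, we get $\delta(E\mathsf d)^2\le2\kappa$. There is thus a number $K$, depending on $\eta$ but not on $T$ or $\Sigma$, with $P(\mathsf d\ge K)\le\eta/(4N_0)$.

For any $x,\tilde x$, the Cauchy--Schwarz inequality applied to the Gaussian likelihood ratio gives $\mathsf p(\tilde x)^2\le\mathsf p(x)\exp(|x-\tilde x|^2/\eta^2)$. On $\{\mathsf d<K\}$ we therefore have $\mathsf p(v)\ge\delta_1:=\delta^2e^{-K^2/\eta^2}$. Given $v$ the copies are independent. Choose $N_1$ so that $(1-\delta_1)^{N_1}\le\eta/(4N_0)$. Then with probability at least $1-\eta/2$, every point of the net has a copy $i$ with
\begin{equation}\label{good}
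\mathsf G(y^i)\ge j_T^{2\eps}(\theta^0,h^0)-\eta .
\end{equation}

\emph{Step 3: removing the perturbations.} Since $N$ is fixed, the norms $\|u\|_4$, $\|\zeta\|_4$ and $\|\zeta^i\|_4$, $i\le N$, are all at most $C$ with probability tending to one, where $C$ does not depend on $\eta$. Work on this event. Given $(\theta,h)$, take a point of the net within distance $\eta$, and $i$ as in (\ref{good}). By (\ref{young}), the three arrays
\[
R(\theta^0,y^i)h^0,\qquad w^i(y^i)y^i,\qquad (\Sigma^+)^{-1}y^i
\]
are within $C\eta$, for $\|\cdot\|_4$, of $R(\theta,u)h$, $a^i$ and $s$ respectively. All six arrays have norm at most $C$. The gain is an average of products of four such factors, so H\"older's inequality gives $|\mathsf G(y^i)-G_h(a^i,s)|\le C\eta$. With (\ref{lip}) this proves (\ref{b1}).

\emph{Step 4: the matrix $J$.} Let $\tilde s=(\Sigma+\eta^2I_d)^{-1}v$ and $\chi=\zeta/\eta-\tilde s$. Since $\mbox{Cov}(\chi_t,v_t)=0$, the centered Gaussian vectors $\chi_t$ are independent of each other and of $(v,\zeta^1,\dots,\zeta^N)$. The latter determines $a^i$, and $R_t$ is a function of $v,\chi_1,\dots,\chi_{t-1}$. So $\br{a^i,\chi}$ is an average of martingale differences, and is $o_p(1)$ for fixed $\eta$, uniformly in $\theta$ and $\Sigma$. On the event of Step 3, $\|\tilde s-s\|_4\le C\eta$. The $i$th block $D^i=\br{a^i,\tilde s}+\br{a^i,\chi}$ of $D$ thus satisfies $|D^i-\br{a^i,s}|\le C\eta$ for all $i$, with probability tending to one.

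Finally $h'Jh\ge2x'Dh-x'\Gamma x$ for every $x\in\mathbb R^{nN}$. Taking $x$ equal to $h$ in the $i$th block and zero elsewhere,
\[
h'Jh\ge2h'D^ih-h'\br{a^i}h-\eta^2\ge G_h(a^i,s)-C\eta .
\]
This proves (\ref{b2}). The proof is unchanged if other bounded rules are added to the list.\qed

\pf{Theorem \ref{main}}
(i) Choose $h$ with $h_2=b$ and $j(\theta,h)=j^*(\theta,b)=:j^*$. By the definition of $j$ there are a subsequence of sample sizes, numbers $\eps_T\to0$ and priors $\mu_T$ on $\V_T^{\eps_T}$ such that
\begin{equation}\label{mean}
E\,h'\br\psi h=h'\I_T(\theta,\mu_T)h\le j^*+o(1).
\end{equation}
We work along this subsequence, under $P_{\theta,\mu_T}$.

Fix $\eta$ and take the rules of Lemma \ref{boost} with $\Theta'=\{\theta\}$. The arrays $a^i$ are independent of $\Sigma$ given $u$. By Lemma \ref{overlap},
\[
G_h(a^i,s)=G_h(a^i,\psi)+o_p(1)\le h'\br\psi h+o_p(1).
\]
Apply (\ref{b1}) with $\eps=\eta$, using homogeneity in $h$. With probability at least $1-\eta-o(1)$ we get $h'\br\psi h\ge j_T^{2\eta}(\theta,h)-C\eta$. As $\eta$ is arbitrary, $P(h'\br\psi h<j^*-\tau)\to0$ for every $\tau>0$. Since $h'\br\psi h\ge0$, this and (\ref{mean}) imply that $h'\br\psi h\to j^*$ in probability.

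By Proposition \ref{lamn}, the log likelihood ratio of the two mixtures converges in law to $\mathcal N(-j^*/2,j^*)$. The level condition gives $\limsup E_{\theta,\mu_T}\varphi_T\le\alpha$. The Neyman--Pearson lemma then yields
\[
\limsup E_{\theta+h/\sqrt T,\mu_T}\varphi_T\le\beta_1(j^*).
\]
Choose $\Sigma^{(T)}\in\V_T^{\eps_T}$ at which the power does not exceed its average under $\mu_T$, and complete the sequence by paths of $\V_T$ at the other sample sizes. This proves (i).

(ii) Let $\Theta^{(r)}$, $r\ge1$, be increasing compact sets whose interiors cover $\Theta$. At stage $r$ apply Lemma \ref{boost} to $\Theta^{(r)}$, with $\eta^{(r)}\le\eps_0$ so small that $\eta^{(r)}\le1/r$ and $C\eta^{(r)}\le1/r$. If countably many classes are given, pool the rules of the first $r$ of them. There is $T_r$ such that the following two statements hold for the statistics of stage $r$, whenever $T\ge T_r$, $\theta\in\Theta^{(r)}$ and $\sqrt T|\theta_2|\le r$.
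\begin{itemize}
\item The remainders in (\ref{power}) are at most $1/r$, for all errors satisfying \textbf{A1} with $C_0=r$.
\item For all $\eps\in[\eta^{(r)},\eps_0]$ and $\Sigma\in\V_T^\eps$,
\begin{equation}\label{stage}
P_{\theta,\Sigma}\Big(\min_{|h|=1}\{h'\hat Jh-j_T^{2\eps}(\theta,h)\}\ge-2/r\Big)\ge1-2/r .
\end{equation}
\end{itemize}
The first holds because Theorem \ref{size} applies to every local sequence. For the second, Proposition \ref{lin} shows in the same way that the Prokhorov distance between the laws of $J$ and $\hat J$ tends to zero uniformly. The minimum in (\ref{stage}) is a 1-Lipschitz function of the matrix, so (\ref{stage}) follows from (\ref{b2}).

Take the $T_r$ strictly increasing and use stage $r$ for $T_r\le T<T_{r+1}$. Then (\ref{power}) holds in every local sequence. Consider a local alternative at $\theta\in\Theta_0$, with second block $b/\sqrt T$, and paths approaching $\V$. For each fixed $\eps$, (\ref{stage}) applies for all large $T$. By (\ref{lip}) and the compactness of the unit sphere, for every $\tau>0$,
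\[
P\{h'\hat Jh\ge(1-\tau)j(\theta,h)\mbox{ for all }h\}\to1 .
\]
By (\ref{schur}), $b'\hat J^*b\ge j^*-o_p(1)$. With (\ref{power}), the two guaranteed powers are at least $\beta_1(j^*)$ and $\beta_\chi(j^*)$.

The proof of (i), applied to the test based on $Z_b$, gives an alternative, paths and a subsequence along which $\limsup E\beta_1(b'\hat J^*b)\le\beta_1(j^*)$. Since $\beta_1$ is strictly increasing, $b'\hat J^*b\to j^*$ in probability along it. Both lower bounds are therefore equalities.\qed

\pf{Theorem \ref{adapt}}
Projection on the convex set $\Sp_\kappa$ improves any estimator of $\Sigma_t$, and inversion is a Lipschitz bijection of $\Sp_\kappa$. For fixed $T$ the risks and powers in (a) and (c) are then continuous in $\Sigma$, so we may assume that $\V_T$ is compact. Repeat the proof of Lemma \ref{saddle} with $-\|w(u)-\Sigma^{-1}\|_2^2$ in place of the gain. It gives a rule $w$, with values in $\Sp_\kappa^T$, such that
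\begin{equation}\label{risk}
\sup_{\Sigma\in\V_T}E_\Sigma\|w(u)-\Sigma^{-1}\|_2^2=\max_{\mu\ \mathrm{on}\ \V_T}E_\mu\|w^\mu(u)-\Sigma^{-1}\|_2^2=:\mathsf r_T .
\end{equation}
So (a) is equivalent to $\mathsf r_T\to0$.

\medskip\noindent\emph{(a) implies (b).} Use the rule of (\ref{risk}). Let $\vartheta=\theta+O(T^{-1/2})$ be deterministic and put $W=w(X-R\vartheta)$. Under $P_{\vartheta,\Sigma}$ we have $W=w(u)$ and $\sqrt T\{\hat\theta(W)-\vartheta\}=\Lambda(W)^{-1}\Delta(Wu)$. By sign symmetry the terms of $\Delta(Wu-s)$ are orthogonal. The Cauchy--Schwarz inequality gives
\[
E|\Delta(Wu-s)|^2+E|\Lambda(W)-\Lambda(\Sigma^{-1})|\le C\,\mathsf r_T^{1/2}.
\]
Hence $Q(W)-Q^{GLS}=o_p(1)$ under $P_{\vartheta,\Sigma}$, and by (\ref{UI}) also under $P_{\theta+h/\sqrt T,\Sigma}$, uniformly on $\V_T$. With probability arbitrarily close to one, $\bar\theta$ is one of a bounded number of such lattice points $\vartheta$. This proves (b).

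\medskip\noindent\emph{(b) implies (c).} By Lemma \ref{clt} and (\ref{facts}), the GLS test has power $\beta_\chi(h_2'\I_T(\theta,\Sigma)^*h_2)+o(1)$, uniformly in $\Sigma$. Take $\varphi_T=\mathbf 1\{Q^{ALS}>q_\alpha\}$.

\medskip\noindent\emph{(c) implies (a).} For a path $\Sigma$ write $\I=\I_T(\theta,\Sigma)$ and
\[
F_\Sigma=(-\I_{21}\I_{11}^{-1},\ I_k),\qquad Y_\Sigma=(\I^*)^{-1/2}F_\Sigma\Delta(s),\qquad \varphi_\Sigma=\mathbf 1\{|Y_\Sigma|^2>q_\alpha\}.
\]

\emph{Step 1: $\sup_{\Sigma\in\V_T}E_{\theta,\Sigma}|\varphi_T-\varphi_\Sigma|\to0$.} Take any paths in $\V_T$ and a subsequence along which $\I\to\I_\infty$, so that $F_\Sigma\to F_\infty$ and $Y_\Sigma\Rightarrow\mathcal N(0,I_k)$. For a unit vector $x\in\mathbb R^k$ put $h(x)=F_\infty'(\I_\infty^*)^{-1/2}x$. By (\ref{facts}) and (\ref{LR}), $\log L_\Sigma(h(x))=x'Y_\Sigma-1/2+o_p(1)$ uniformly in $x$. The average $\bar L$ of these likelihood ratios over the unit sphere is uniformly integrable. It equals $\ell(|Y_\Sigma|^2)+o_p(1)$ for a continuous, positive and strictly increasing function $\ell$.

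The test $\varphi_\Sigma$ has limiting size $\alpha$, and limiting power $\beta_\chi(1)$ at each $h(x)$. By (c) and Fatou's lemma,
\[
\limsup E_{\theta,\Sigma}\big[(\varphi_\Sigma-\varphi_T)\{\bar L-\ell(q_\alpha)\}\big]\le0 .
\]
The variable in brackets is uniformly integrable and equals
\[
|\varphi_\Sigma-\varphi_T|\,\big|\ell(|Y_\Sigma|^2)-\ell(q_\alpha)\big|+o_p(1).
\]
So this product tends to zero in probability. The limit law of $|Y_\Sigma|^2$ has no atom, and the claim follows.

\emph{Step 2: two posterior draws have the same efficient score.} Let $\mu_T$ be any priors on $\V_T$. Given $u$, draw $\Sigma^1,\Sigma^2$ independently from the posterior, and put $s^i=(\Sigma^i)^{-1}u$. By Step 1, $P(\varphi_{\Sigma^1}\ne\varphi_{\Sigma^2})\to0$. Apply Lemma \ref{clt} to $(u,s^1,s^2)$. Along a subsequence, denote by $U,\Delta^i,F^i,Y^i,\Lambda_\infty$ the joint limits in law of $\Delta(u),\Delta(s^i),F_{\Sigma^i},Y_{\Sigma^i},\Lambda$. We condition on the limits of the brackets, which by (\ref{facts}) determine $F^1,F^2$ and $\Lambda_\infty$.

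The vectors $Y^1,Y^2$ are then jointly normal, each is standard, and the events $\{|Y^i|^2>q_\alpha\}$ coincide almost surely. If the variance of $Y^2$ given $Y^1$ were not zero, the event $\{|Y^1|^2\le q_\alpha<|Y^2|^2\}$ would have positive probability. So $Y^2$ is a linear function of $Y^1$, that is $F^2\Delta^2=OF^1\Delta^1$ for some matrix $O$. By (\ref{facts}), $\mbox{Cov}(\Delta^i,U)=\Lambda_\infty$ for both $i$, and this matrix is invertible. Hence $F^2=OF^1$, and the last $k$ columns show that $O=I_k$. Thus $F^1(\Delta^1-\Delta^2)=0$. The trace of the conditional variance of this vector vanishes, which means that
\begin{equation}\label{proj}
T^{-1}\sum_{t=1}^T|F_{\Sigma^1}R_t'(s^1_t-s^2_t)|^2=o_p(1).
\end{equation}

\emph{Step 3: $E\|s-\psi\|_2^2\to0$.} The last $d$ rows of $F_{\Sigma^1}R_t'$ form a matrix $x_tI_d+B_t$. Here $x_t$ is the last coordinate of $\tilde X_{t-1}$, and $B_t$ is linear in its first $dp$ coordinates, with bounded coefficients depending on $\Sigma^1$. Let $t>m$. Given $\Sigma^1$ and the other coordinates, $x_t$ is normal with variance at least $c$. The determinant of $x_tI_d+B_t$ is a monic polynomial of degree $d$ in $x_t$. Its modulus can be at most $\tau^d$ only if $x_t$ is within $\tau$ of a root, which has probability at most $C\tau$. Also $E|x_tI_d+B_t|^2\le C$. So the smallest singular value $\sigma_t$ of this matrix satisfies $P(\sigma_t\le\tau)\to0$ as $\tau\to0$, uniformly in $T$ and $t>m$. By (\ref{proj}),
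\[
\|s^1-s^2\|_2^2\le\tau^{-2}o_p(1)+CT^{-1}\sum_{t=1}^T|u_t|^2\mathbf 1\{\sigma_t\le\tau\}.
\]
Letting $T\to\infty$ and then $\tau\to0$ shows that the left side is $o_p(1)$. It is bounded by $C\|u\|_2^2$, so its mean $2E\|s-\psi\|_2^2$ tends to zero.

\emph{Step 4: recovering the matrices.} Let $\psi_t[x]$ be $\psi_t$ evaluated at the array $u$ with $u_t$ replaced by $x$. Define
\[
\tilde w_t=c_d\int_{|x|\le1}\psi_t[x]\,x'\,dx,\qquad\mbox{where }\ c_d\int_{|x|\le1}xx'\,dx=I_d .
\]
Given $\Sigma$, the vector $u_t$ is independent of the other errors, and its density is at least $c$ on the unit ball. Therefore
\[
E|\tilde w_t-\Sigma_t^{-1}|^2\le C\,E\int_{|x|\le1}|\psi_t[x]-\Sigma_t^{-1}x|^2dx\le C\,E|\psi_t-s_t|^2 .
\]
The posterior mean does at least as well as $\tilde w$, so $E\|w^{\mu_T}(u)-\Sigma^{-1}\|_2^2\to0$. The priors were arbitrary, hence $\mathsf r_T\to0$.\qed

\pf{Proposition \ref{entropy}}
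(i) For some $\eps_T\to0$, the set $\V_T$ has an $\eps_T$-net $\mathcal E\subset\Sp_\kappa^T$ with $e^{o(T)}$ elements. Let $\hat\Sigma$ minimize $\sum_t|u_tu_t'-S_t|^2$ over $S\in\mathcal E$. Comparison with the element nearest to $\Sigma$ gives
\[
\|\hat\Sigma-\Sigma\|_2^2\le\eps_T^2+4\max_{S\in\mathcal E}\Big|T^{-1}\sum_t\mbox{tr}\{S_t(u_tu_t'-\Sigma_t)\}\Big| .
\]
By Bernstein's inequality each average exceeds $\tau\le1$ in modulus with probability at most $2e^{-cT\tau^2}$. So the loss, which is bounded, tends to zero in probability uniformly on $\V_T$.

(ii) The paths with at most $\nu$ breaks are covered by $\sum_{i\le\nu}\binom Ti(C/\eps)^{d^2(i+1)}$ balls of radius $\eps$, and this is $e^{o(T)}$ if $\nu=o(T)$. A path with total variation at most $\nu$ is within $\eps$ of one with at most $\nu/\eps$ breaks. The periodic paths are covered by $\nu(C/\eps)^{d^2\nu}$ balls. This proves sufficiency.

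Conversely, let $\nu_T\ge cT$ along a subsequence. For each of the three classes there is a partition of $\{1,\dots,T\}$ into cells of bounded size (intervals, or residue classes) such that the class contains all paths that are constant on the cells with values in $\{I_d,\kappa I_d\}$. Choose these values independently and uniformly. The posterior of each value depends on a bounded number of observations, so the Bayes risk in (\ref{risk}) stays away from zero.\qed

\pf{the claims in Example \ref{ex2}}
Discard the paths in which the frequency of some pattern of length at most $\log\log T$ differs from its expectation by more than $T^{-1/4}$. By Chebyshev's and Markov's inequalities they form a vanishing fraction, with probability tending to one.

Let $r<r_1<r_0$, and let $f_\sigma$ be the $\mathcal N(0,\sigma)$ density. We use Shannon's random coding argument. Decode $u$ as the drawn path for which $\sum_t\log\{f_{\Sigma_t}(u_t)/f(u_t)\}>Tr_1$, if there is exactly one, and as the constant path 1 otherwise. On average over the draw, the true path fails this inequality with exponentially small probability by Chernoff's bound, and each other path satisfies it with probability at most $e^{-Tr_1}$. The mean error probability is thus at most $e^{-cT}$ for large $T$. Discard the vanishing fraction of paths whose error probability exceeds $e^{-cT/2}$. The remaining class is estimable. It has $e^{rT+o(T)}$ distinct elements, while a small $\|\cdot\|_2$ ball contains at most $e^{rT/2}$ paths with values in $\{1,\kappa\}$. So the condition of Proposition \ref{entropy}(i) fails.

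If the true path is within $\eps$ of a retained path at all dates, the Cauchy--Schwarz inequality bounds the probability of not decoding the latter by $e^{-cT/4+C\eps^2T}$. For small $\eps$, the inverse of the decoded path is therefore a rule with mean gain $E(S)E(S^{-1})+O(\eps)+o(1)$ throughout $\V_T^\eps$. By (\ref{var}), $j\ge E(S)E(S^{-1})$. Point masses give the reverse inequality.

Let $r>r_0$ and put $j_f=E(S)\int f'^2/f$. The rule $w_t(u)=E(S^{-1}\mid U=u_t)$ has $w_t(u)u_t=-f'(u_t)/f(u_t)$. By the frequencies of patterns of length two, its mean gain is $j_f+O(\eps)+o(1)$ on $\V_T^\eps$, so $j\ge j_f$. For the reverse inequality we use the soft covering theorem (Han and Verd\'u (1993)): when $r>r_0$, the expected total variation distance between $f^{\otimes T}$ and the law of $u$ under the uniform prior on the drawn paths tends to zero. Discarding a vanishing fraction of the paths preserves this. The same distance separates the corresponding laws of the observations, at every $\theta$. Under the iid prior $\br\psi\to j_f$ in probability. By Proposition \ref{lamn} and the Neyman--Pearson lemma, no test of asymptotic level $\alpha$ on $\V$ has a guaranteed power above $\beta_1(j_fb^2)$. Theorem \ref{main}(ii) then gives $j\le j_f$.\qed

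\section*{References}
\begin{description}
\item[]{\sc Ahlswede, R., G\'acs, P., and K\"orner, J.} (1976) Bounds on conditional probabilities with applications in multi-user communication. \textit{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete} 34, 157-177.
\item[]{\sc Barbier, J.} (2021) Overlap matrix concentration in optimal Bayesian inference. \textit{Information and Inference} 10, 597-623.
\item[]{\sc Bickel, P.J., and Klaassen, C.A.J.} (1986) Empirical Bayes estimation in functional and structural models, and uniformly adaptive estimation of location. \textit{Advances in Applied Mathematics} 7, 55-69.
\item[]{\sc Borell, C.} (1982) Positivity improving operators and hypercontractivity. \textit{Mathematische Zeitschrift} 180, 225-234.
\item[]{\sc Boswijk, H.P., and Zu, Y.} (2022) Adaptive testing for cointegration with nonstationary volatility. \textit{Journal of Business and Economic Statistics} 40, 744-755.
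\item[]{\sc Carroll, R.J.} (1982) Adapting for heteroscedasticity in linear models. \textit{Annals of Statistics} 10, 1224-1233.
\item[]{\sc Cavaliere, G., Nielsen, M.\O., and Taylor, A.M.R.} (2022) Adaptive inference in heteroscedastic fractional time series models. \textit{Journal of Business and Economic Statistics} 40, 50-65.
\item[]{\sc Chitturi, R.V.} (1974) Distribution of residual autocorrelations in multiple autoregressive schemes. \textit{Journal of the American Statistical Association} 69, 928-934.
\item[]{\sc Cragg, J.G.} (1983) More efficient estimation in the presence of heteroscedasticity of unknown form. \textit{Econometrica} 51, 751-763.
\item[]{\sc Godfrey, L.G.} (1978) Testing against general autoregressive and moving average error models when the regressors include lagged dependent variables. \textit{Econometrica} 46, 1293-1301.
\item[]{\sc Han, T.S., and Verd\'u, S.} (1993) Approximation theory of output statistics. \textit{IEEE Transactions on Information Theory} 39, 752-772.
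\item[]{\sc Hosking, J.R.M.} (1980) The multivariate portmanteau statistic. \textit{Journal of the American Statistical Association} 75, 602-608.
\item[]{\sc Huber, P.J.} (1964) Robust estimation of a location parameter. \textit{Annals of Mathematical Statistics} 35, 73-101.
\item[]{\sc Kakwani, N.C.} (1967) The unbiasedness of Zellner's seemingly unrelated regression equations estimators. \textit{Journal of the American Statistical Association} 62, 141-142.
\item[]{\sc Klaassen, C.A.J.} (1987) Consistent estimation of the influence function of locally asymptotically linear estimators. \textit{Annals of Statistics} 15, 1548-1562.
\item[]{\sc Patilea, V., and Ra\"{\i}ssi, H.} (2011) Corrected portmanteau tests for VAR models with time-varying variance. arXiv:1105.3638.
\item[]{\sc Patilea, V., and Ra\"{\i}ssi, H.} (2012) Adaptive estimation of vector autoregressive models with time-varying variance: application to testing linear causality in mean. \textit{Journal of Statistical Planning and Inference} 142, 2891-2912.
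\item[]{\sc Pfanzagl, J.} (1993) Incidental versus random nuisance parameters. \textit{Annals of Statistics} 21, 1663-1691.
\item[]{\sc Robinson, P.M.} (1987) Asymptotically efficient estimation in the presence of heteroskedasticity of unknown form. \textit{Econometrica} 55, 875-891.
\item[]{\sc Sensier, M., and van Dijk, D.} (2004) Testing for volatility changes in U.S. macroeconomic time series. \textit{Review of Economics and Statistics} 86, 833-839.
\item[]{\sc Shi, J., and Shah, R.D.} (2026) Conditional independence testing in time series. arXiv:2609.20772.
\item[]{\sc Strasser, H.} (1996) Asymptotic efficiency of estimates for models with incidental nuisance parameters. \textit{Annals of Statistics} 24, 879-901.
\item[]{\sc Tian, X., and Taylor, J.} (2018) Selective inference with a randomized response. \textit{Annals of Statistics} 46, 679-710.
\item[]{\sc van der Vaart, A.W.} (1998) \textit{Asymptotic Statistics}. Cambridge University Press, Cambridge.
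\item[]{\sc Vincent, P.} (2011) A connection between score matching and denoising autoencoders. \textit{Neural Computation} 23, 1661-1674.
\item[]{\sc Xu, K.L., and Phillips, P.C.B.} (2008) Adaptive estimation of autoregressive models with time-varying variances. \textit{Journal of Econometrics} 142, 265-280.
\item[]{\sc Zhu, K.} (2019) Statistical inference for autoregressive models under heteroscedasticity of unknown form. \textit{Annals of Statistics} 47, 3185-3215.
\end{description}

\end{document}
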